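# ONE-SIDED ℓ-STABILITY AND CONSTRAINED VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The estimate that defines ℓ-stable functions on $\mathbb R^n$, $n\ge2$, is imposed here only on those second-order subjets for which the eigenvalue sum $\lambda_1+\lambda_2+\beta\lambda_n$ is large. The resulting $\ell_\beta$-stable functions are required to have bounded second-order quotients on each ray, but may be discontinuous at the reference point. For such data the second-order Dini multiplier rule is sufficient for an isolated minimizer of order two when $\beta<1$. This fails for $\beta=1$ in every dimension $n\ge3$, whereas a locally uniform form of the rule is sufficient for every $\beta$. If $\beta<1$, the constraint function is Fréchet differentiable at the point and the constraint cone is second-order regular, then the rule with a curvature term characterizes the essential isolated minimizers of order two.

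*2020 Mathematics Subject Classification:* 90C29, 90C46, 49J52, 35D40.
*Key words:* vector optimization, ℓ-stable functions, Dini derivatives, second-order conditions, subjets.

**1. Introduction.** The object of this paper is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in-K. \tag{1}$$

Its data are maps $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and pointed closed convex cones $C\subset\mathbb R^m$, $K\subset\mathbb R^p$. We ask how little regularity is needed for second-order information along the rays from a point $x^0$ to guarantee quadratic growth in a whole neighbourhood. The question arises only for $n\ge2$, which is assumed throughout.

Ginchev, Guerraggio and Rocca [9], [10] showed that $C^{1,1}$ data suffice. Bednařík and Pastor [1] weakened this to ℓ-stability at $x^0$ for scalar unconstrained problems, and Ginchev [7, Theorem 5] did so for problem (1). Further results for ℓ-stable data or stable derivatives appear in [2], [8], [12], and with curvature effects in [17]. Gfrerer [6] characterizes essential minimizers for general convex constraint sets, under a two-sided Lipschitz estimate of the remainder of the kind that ℓ-stability provides. For $C^2$ data, curvature terms are treated in [3], [4]. The Dini conditions are not sufficient for $C^1$ data [11], so for less regular problems one adds further conditions [19] or uses Hadamard derivatives [16], which examine all sequences tending to $x^0$.

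We keep the Dini derivative and replace ℓ-stability by a one-sided condition with a parameter $\beta\ge0$. Every ℓ-stable function satisfies it, but it implies no bound on the gradients, and not even continuity at $x^0$. Theorem 4 extends [7, Theorem 5] to this class for $\beta<1$, and gives a locally uniform version for all $\beta$. Example 2 shows that the bound $\beta<1$ is sharp for $n\ge3$. Theorem 5 gives a converse for $\beta<1$ and second-order regular $K$.

The new points are the class of data, the passage from rays to neighbourhoods (Theorems 2 and 3), and the threshold. The curvature term is taken from [3], and the separation argument for the converse follows [4]. Several tools come from elliptic equations. Inequalities imposed only where the gradient is large are due to Imbert and Silvestre [15], and our perturbation of a test function adapts an idea from [14]. The link between eigenvalue sums, Riesz kernels and removable sets appears in [5], [13]. Iterating a growth lemma is the method of Landis [18].

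One correction to [7] is needed. Its condition $\mathbb S''$, as printed, requires $\langle\xi,f'(x^0)u\rangle+\langle\eta,g'(x^0)u\rangle=0$ only for the direction $u$ being tested, while the proof uses this for other directions too. The printed condition is not sufficient. For $C=K=\mathbb R_+$, $f=x_2+x_1^2$ and $g=-x_2-2x_1^2$, it holds at the origin with $(\xi,\eta)=(1,0)$, although $f=-x_1^2$ on the curve $g=0$. We therefore read that theorem with the equality holding in all directions.

**2. Basic notions and $\ell_\beta$-stable functions.** Norms are Euclidean, $S$ is the unit sphere of $\mathbb R^n$, $B(a,r)$ is a closed ball, $|E|$ is Lebesgue measure, and $d(y,A)$ is the distance from $y$ to $A$. For a closed convex cone $M$ and $b\in M$ put

$$M'=\{\zeta:\langle\zeta,y\rangle\ge0\ \ \forall y\in M\},\qquad M'[b]=\{\zeta\in M':\langle\zeta,b\rangle=0\}.$$

Then $M[b]=(M'[b])'$ is the tangent cone of $M$ at $b$. If $M$ is pointed, $M'$ spans the whole space.

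Let $D(y,A)=d(y,A)-d(y,\mathbb R^m\setminus A)$. A feasible point $x^0$ is an *i-minimizer of order two* if, for some $A>0$, we have $D(f(x)-f(x^0),-C)\ge A\|x-x^0\|^2$ for all feasible $x$ near $x^0$. In the terminology of [6], it is *essential* if, for some $A>0$,

$$d(f(x)-f(x^0),-C)+d(g(x),-K)\ge A\|x-x^0\|^2\quad\text{for all }x\text{ near }x^0. \tag{2}$$

Every feasible point satisfying (2) is an i-minimizer of order two.

A pair $(q,H)$, with $q\in\mathbb R^n$ and $H$ symmetric, is a *subjet* of a real function $\varphi$ at $h$ if

$$\varphi(h+v)\ge\varphi(h)+\langle q,v\rangle+\tfrac12\langle Hv,v\rangle+o(\|v\|^2).$$

Write $\lambda_1(H)\ge\dots\ge\lambda_n(H)$ for the eigenvalues and, for $\beta\ge0$, put

$$\Lambda_\beta(H)=\lambda_1(H)+\lambda_2(H)+\beta\lambda_n(H).$$

This function is positively homogeneous and nondecreasing in the semidefinite order.

**Definition 1.** *A real function $\varphi$, lower semicontinuous near $0\in\mathbb R^n$, is an elementary $\beta$-remainder if:*

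(i) *$\varphi(0)=0$, and $\varphi(tu)=O(t^2)$ as $t\to0^+$ for each fixed $u$;*

(ii) *there is $\kappa>0$ such that every subjet $(q,H)$ of $\varphi$ at every point $h\ne0$ near $0$ satisfies*

$$\|q\|\le\kappa\|h\|\qquad\text{or}\qquad\Lambda_\beta(H)\le\kappa\,\|q\|/\|h\|. \tag{3}$$

*Let $\mathcal R_\beta$ be the set of finite sums of elementary $\beta$-remainders. A map $\Phi:\mathbb R^n\to\mathbb R^l$ is $\ell_\beta$-stable at $x$ with respect to a pointed closed convex cone $M$ if there is a linear map $\Phi'(x)$ such that*

$$R_\Phi(h)=\Phi(x+h)-\Phi(x)-\Phi'(x)h$$

*satisfies $\langle\zeta,R_\Phi\rangle\in\mathcal R_\beta$ for each $\zeta\in M'$.*

No uniformity in $u$ or $\zeta$ is required. Since $M'$ spans $\mathbb R^l$, we have $R_\Phi(tu)=O(t^2)$ for each $u$. Hence $\Phi'(x)$ is the Gâteaux derivative, and the second-order Dini derivative

$$\Phi''_u(x)=\operatorname*{Limsup}_{t\to0^+}\frac{2}{t^2}R_\Phi(tu)$$

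is a nonempty compact set. If $f$ and $g$ are $\ell_\beta$-stable with respect to $C$ and $K$, then $(f,g)$ is $\ell_\beta$-stable with respect to $C\times K$.

For comparison, let $\Phi^\ell_\zeta(y,v)$ be the lower Dini derivative of $\langle\zeta,\Phi\rangle$ at $y$ in direction $v$. In [7], ℓ-stability with respect to $M$ means that

$$|\Phi^\ell_\zeta(x+h,v)-\Phi^\ell_\zeta(x,v)|\le\kappa\|h\|$$

for small $h$, all $v\in S$ and all unit $\zeta\in M'$. Such a map is Lipschitz near $x$ and differentiable at $x$, with $R_\Phi(h)=O(\|h\|^2)$ [7, Theorems 2 and 3]. Every subjet of $\langle\zeta,R_\Phi\rangle$ at $h$ then has $\langle q,v\rangle\le\kappa\|h\|$ for all $v\in S$. Thus the first alternative in (3) always holds, and *ℓ-stable maps are $\ell_\beta$-stable for every $\beta$.*

Condition (3) also holds, whatever the size of $q$, if $\Lambda_\beta(H)\le\kappa^2$ for all subjets. Since $\Lambda_{n-2}(H)\le\operatorname{tr}H$, it holds with $\beta=n-2$ whenever $\varphi-c\|\cdot\|^2$ is superharmonic for some $c$.

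**Example 1.** For $k\ge2$ let $a^k=(2^{-k},4^{-k},0,\dots,0)$. On the disjoint balls $B(a^k,8^{-k})$ put

$$\varphi(h)=\min\Big\{1,\ 16^{-k}\log\frac{8^{-k}}{\|h-a^k\|}\Big\},\qquad\varphi(a^k)=1,$$

and put $\varphi=0$ elsewhere. This function is lower semicontinuous, and each ray from $0$ meets finitely many of the balls. At interior points of a ball where $\varphi<1$, the Hessian has eigenvalues $\mu,-\mu,\dots,-\mu$ with $\mu>0$, so $\Lambda_\beta(H)\le0$. On the boundary spheres $\|q\|\le2^{-k}\le2\|h\|$, and at the remaining points $h\ne0$ we have $q=0$. Hence $\varphi\in\mathcal R_\beta$ for all $\beta$, although $\varphi$ is discontinuous at $0$.

The main properties of $\mathcal R_\beta$ rest on two lemmas. A real function on a ball *satisfies $P(\kappa)$* if it is lower semicontinuous and every subjet at an interior point has

$$\|q\|\le\kappa\qquad\text{or}\qquad\Lambda_\beta(H)\le\kappa\|q\|.$$

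We shall use the following consequence of (3). If $\varphi$ is an elementary $\beta$-remainder, $t$ is small and $T\ge t^2$, then

$$x\mapsto\varphi(tx)/T\ \text{ satisfies }P(2\kappa)\text{ on every ball in }\{1/2\le\|x\|\le2\}. \tag{4}$$

An *arc* is a $C^2$ map $\Gamma$ from a compact interval to $\mathbb R^n$ such that $\|\Gamma'(s)-e\|\le1/2$ for some $e\in S$ and all $s$. It satisfies $\frac12|s-s'|\le\|\Gamma(s)-\Gamma(s')\|\le\frac32|s-s'|$.

**Lemma 1.** *Let $\beta\ge0$ and $0<\theta\le1$. There are $\gamma,c\in(0,1)$, depending only on $n,\beta,\theta$, with the following property. Let $v:B(0,6)\to[0,\infty)$ satisfy $P(\gamma)$, and suppose that one of these conditions holds:*

(a) *$\beta<1$, and $|\{s:v(\Gamma(s))>1\}|\ge\theta$ for an arc $\Gamma:[0,1]\to\mathbb R^n$ with $\Gamma(0)=0$ and $\|\Gamma''\|\le\gamma$;*

(b) *$|\{x\in B(0,1):v(x)>1\}|\ge\theta\,|B(0,1)|$.*

*Then $v\ge c$ on $B(0,1)$.*

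**Proof.** It suffices to find constants for each case separately.

(a) Put $\alpha=(1+\beta)/2$ and $\sigma=(1-\beta)/32$. Then $1/2\le\alpha<1$ and $\alpha-\beta=16\sigma$. We require $\gamma\le\sigma$; a second restriction comes at the end.

*Step 1: a subset with a lower density bound.* The set $\{s:v(\Gamma(s))>1\}$ is open in $[0,1]$. It therefore contains a finite union $E$ of closed dyadic intervals of a common length, which we call cells, with $|E|\ge3\theta/4$. Put $b=\theta(1-2^{-\alpha})/4$.

As long as some dyadic interval $I$, at least as long as a cell, has $0<|E\cap I|<b|I|^{1+\alpha}$, discard the cells contained in $I$ and let $E$ be the union of the remaining cells. Each $I$ is used at most once, so the total loss is at most $b\sum_{j\ge0}2^{-j\alpha}=\theta/4$. The final set has $|E|\ge\theta/2$ and

$$|E\cap[s-r,s+r]|\ge b(r/2)^{1+\alpha}\qquad(s\in E,\ 0<r\le1). \tag{5}$$

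To see (5), take a remaining cell containing $s$, and a dyadic interval $I\ni s$ of length in $(r/2,r]$ that contains this cell or lies in it.

*Step 2: a barrier.* Let $\mu$ be Lebesgue measure on $E$ multiplied by $(1-\alpha)/8$, and put

$$V(x)=\int\|x-\Gamma(s)\|^{-\alpha}\,d\mu(s),\qquad V_0=(7/2)^{-\alpha}\mu(E).$$

If $\Gamma(s_0)$ is a point of $\Gamma(E)$ nearest to $x$, then

$$\|x-\Gamma(s)\|\ge\tfrac12\|\Gamma(s)-\Gamma(s_0)\|\ge\tfrac14|s-s_0|\qquad(s\in E). \tag{6}$$

Since $\alpha<1$, this gives $V\le1$. It also shows that the integrands are uniformly integrable, so $V$ is continuous. The arc lies in $B(0,3/2)$, and hence $V\ge(5/2)^{-\alpha}\mu(E)$ on $B(0,1)$. It is thus enough to prove that $v\ge V-V_0$ on $B(0,6)$.

Suppose that the minimum of $v-V$ is less than $-V_0$, and let it be attained at $\bar x$. Put $\delta=d(\bar x,\Gamma(E))=\|\bar x-\Gamma(s_0)\|$, where $s_0\in E$. We have $\delta>0$, because $v>1\ge V$ on $\Gamma(E)$. Also $V(\bar x)>V_0$, so $\delta<7/2$ and $\|\bar x\|<5$. Define

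$$J=\alpha\int\|\bar x-\Gamma(s)\|^{-\alpha-2}\,d\mu(s).$$

For $|s-s_0|\le\delta/4$ we have $\|\bar x-\Gamma(s)\|\le2\delta$. Hence (5) gives

$$J\delta\ge c_1, \tag{7}$$

where $c_1>0$ depends only on $\beta$ and $\theta$.

*Step 3: derivatives of the barrier.* Let $\omega(s)$ be the unit vector in the direction of $\bar x-\Gamma(s)$. The gradient $q_0$ and the Hessian $H_0$ of $V$ at $\bar x$ satisfy $\|q_0\|\le7J$ and

$$H_0=\alpha\int\|\bar x-\Gamma(s)\|^{-\alpha-2}\big((\alpha+2)\,\omega(s)\omega(s)^T-I\big)\,d\mu(s).$$

In particular, all eigenvalues of $H_0$ lie in $[-J,2J]$.

Take a two-dimensional subspace $\Pi$ containing $\bar x-\Gamma(s_0)$ and $\Gamma'(s_0)$. Taylor's formula gives $d(\bar x-\Gamma(s),\Pi)\le\gamma(s-s_0)^2/2$, so $d(\omega(s),\Pi)\le2\gamma$ by (6). The trace of the quadratic form $H_0$ on $\Pi$ is therefore at least

$$\big((\alpha+2)(1-4\gamma^2)-2\big)J\ge(\alpha-\sigma)J.$$

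This trace does not exceed $\lambda_1(H_0)+\lambda_2(H_0)$. Consequently

$$\Lambda_\beta(H_0)\ge15\sigma J,\qquad\lambda_1(H_0)\ge2\sigma J. \tag{8}$$

*Step 4: a subjet with a large gradient.* Since $q_0$ may vanish, we move the point of contact. On $B(\bar x,\delta/2)$ the third derivative of $V$ is bounded by an absolute constant times $J/\delta$. Hence there is $c_2\in(0,1/7]$, depending only on $\beta$, such that for $\|h\|\le\rho:=c_2\delta$,

$$v(\bar x+h)-v(\bar x)\ge V(\bar x+h)-V(\bar x)\ge\langle q_0,h\rangle+\tfrac12\langle(H_0-\sigma JI)h,h\rangle.$$

Note that $\rho\le1/2$. Choose a unit eigenvector $e_1$ for $\lambda_1(H_0)$ with $\langle q_0,e_1\rangle\ge0$, and put

$$H=H_0-2\sigma JI,\qquad\tau=\sigma J\rho/4,\qquad Q(h)=\langle q_0+\tau e_1,h\rangle+\tfrac12\langle Hh,h\rangle.$$

Then

$$v(\bar x+h)-v(\bar x)-Q(h)\ge\tfrac12\sigma J\|h\|^2-\tau\langle e_1,h\rangle\qquad(\|h\|\le\rho).$$

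The left side attains a nonpositive minimum on $B(0,\rho)$ at some $h^*$. The inequality forces $\langle e_1,h^*\rangle\ge0$ and $\|h^*\|\le\rho/2$. Thus $(q,H)$, with $q=q_0+\tau e_1+Hh^*$, is a subjet of $v$ at $\bar x+h^*$. By (7) and (8),

$$\|q\|\ge\langle q,e_1\rangle\ge\tau\ge\sigma c_1c_2/4,\qquad\|q\|\le8J,\qquad\Lambda_\beta(H)\ge9\sigma J>\gamma\|q\|.$$

If $\gamma<\sigma c_1c_2/4$, both alternatives of $P(\gamma)$ fail. This proves case (a).

(b) Write $H=H^+-H^-$ for the decomposition into positive and negative parts. Then

$$\Lambda_\beta(H)\ge n^{-1}\operatorname{tr}H^+-(2+\beta)\operatorname{tr}H^-.$$

Take the constants of Theorem 1 below for $a_1=1/n$ and $a_2=2+\beta$. Choose $c\in(0,1)$ with $C_0c^{\varepsilon_0}<2^{-n}\theta|B(0,1)|$, and then $\gamma<\min\{1,c\gamma_0/2\}$. If $v<c$ somewhere in $B(0,1)$, the function $x\mapsto v(2x)/c$ satisfies the hypotheses of Theorem 1. Its conclusion with $t=1/c$ contradicts (b). □

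Case (b) used the following $L^\varepsilon$ estimate. The assertions below that assume $\beta<1$ do not depend on it.

**Theorem 1** (Imbert, Silvestre [15])**.** *Let $0<a_1\le a_2$, and let $B_1,B_2$ be the open balls of radii $1,2$ about $0\in\mathbb R^n$. There are $\gamma_0,\varepsilon_0,C_0>0$, depending only on $n,a_1,a_2$, with the following property. Let $v:B_2\to[0,\infty)$ be lower semicontinuous, with $\inf_{B_1}v\le1$, and suppose that*

$$a_1\operatorname{tr}H^+-a_2\operatorname{tr}H^--a_2\|q\|\le1$$

*for all subjets with $\|q\|\ge\gamma_0$. Then $|\{v>t\}\cap B_1|\le C_0t^{-\varepsilon_0}$ for all $t>0$.*

In the optimality conditions the multiplier may depend on the value of the Dini derivative. We must therefore handle several functions at once, none of which need be positive on the whole arc.

**Lemma 2.** *Let $\beta\ge0$, $N\in\mathbb N$ and $\kappa,L,\delta,\varepsilon>0$. There is $r\in(0,\delta)$, depending only on these numbers and $n$, with the following property. Let $U_1,\dots,U_N:B(a,\delta)\to[-L,\infty)$ satisfy $P(\kappa)$, and put*

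$$Z=\{x\in B(a,\delta):U_i(x)\le0\text{ for all }i\}.$$

*Suppose that one of these conditions holds:*

(a) *$\beta<1$, and $Z$ does not meet some arc $\Gamma:[0,\delta/2]\to\mathbb R^n$ with $\Gamma(0)=a$ and $\|\Gamma''\|\le1$;*

(b) *$|Z|\le\frac12|B(0,r)|$.*

*Then there is an index $i$ such that $U_i\ge-\varepsilon$ on $B(a,r)$.*

**Proof.** Take $\gamma,c$ from Lemma 1 for $\theta=1/(2N)$. Choose $r_0\in(0,\delta]$ with $r_0\max\{1,\kappa,\kappa/\varepsilon\}\le\gamma$, and an integer $j_0>NL/(c\varepsilon)$. Put

$$r_j=6^{-j}r_0,\qquad r=r_{j_0},\qquad m_{ij}=-\inf_{B(a,r_j)}U_i.$$

The numbers $m_{ij}$ are at most $L$ and do not increase with $j$. If the conclusion fails, then $m_{ij}>\varepsilon$ for all $i$ and all $j\le j_0$.

Fix $j<j_0$. The functions $v_i(x)=1+U_i(a+r_{j+1}x)/m_{ij}$ are nonnegative on $B(0,6)$ and satisfy $P(\gamma)$. In case (a), the sets $\{v_i>1\}$ cover the arc $s\mapsto(\Gamma(r_{j+1}s)-a)/r_{j+1}$, $0\le s\le1$, whose second derivative has norm at most $\gamma$. In case (b), they cover at least half of $B(0,1)$.

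Lemma 1 thus applies to at least one $v_i$, and for that index $m_{i,j+1}\le(1-c)m_{ij}\le m_{ij}-c\varepsilon$. Summing over the steps gives $\sum_i m_{ij_0}\le NL-j_0c\varepsilon<0$, a contradiction. □

**Theorem 2.** *If $\beta\ge0$ and $\varphi\in\mathcal R_\beta$, then there is $L>0$ such that $\varphi(h)\ge-L\|h\|^2$ near $0$.*

**Proof.** We may assume that $\varphi$ is elementary. For small $t$ the number $m(t)=\sup_{\|h\|\le t}(-\varphi(h))$ is finite and nonnegative. For $A\ge1$ put

$$U_t(x)=\frac{\varphi(tx)}{m(2t)+At^2}+\frac1{16}.$$

On each ball $B(a,1/4)$ with $a\in S$, this function is at least $-1$ and satisfies $P(2\kappa)$, by (4). Take $r$ from Lemma 2 for the constant $2\kappa$ and for $N=L=1$, $\delta=1/4$, $\varepsilon=1/16$. It does not depend on $A$ or $t$. Fix a finite $r$-net of $S$.

If $\beta<1$, Definition 1(i) lets us choose $A$ so that, for all small $t$, we have $U_t>0$ on the segments $\{(1+s)a:0\le s\le1/8\}$ with $a$ in the net. Then case (a) of Lemma 2 applies.

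For arbitrary $\beta$, we can choose $A$ so that, for all small $t$,

$$|\{x\in B(0,2):\varphi(tx)\le-At^2/16\}|\le\tfrac12|B(0,r)|.$$

Otherwise this would fail along sequences $A_k\to\infty$, $t_k\to0^+$. Some $x$ would then belong to infinitely many of the corresponding sets, contrary to Definition 1(i). So case (b) applies.

In either case $U_t\ge-1/16$ on $S$, that is, $-\varphi(h)\le(m(2t)+At^2)/8$ for $\|h\|=t$. The right side is nondecreasing in $t$, so it also bounds $m(t)$. Hence, for all small $t$,

$$\frac{m(t)}{t^2}\le\frac12\,\frac{m(2t)}{(2t)^2}+\frac A8.$$

Iteration shows that $m(t)/t^2$ is bounded near $0$. □

**Theorem 3.** *Let $\varphi_1,\dots,\varphi_N\in\mathcal R_\beta$, $t_k\to0^+$ and $u^k\to u\in S$. Let the real numbers $c_i$ satisfy*

$$\limsup_k\varphi_i(t_ku^k)/t_k^2<c_i\qquad(i=1,\dots,N).$$

(a) *If $\beta<1$, then for every $w\in\mathbb R^n$ there are arbitrarily small $s>0$ such that $\varphi_i(su+\frac12s^2w)<c_is^2$ for all $i$ simultaneously.*

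(b) *For any $\beta\ge0$, every neighbourhood $W$ of $u$ in $S$ contains a non-null set of directions $v$ with this property: there are arbitrarily small $s>0$ such that $\varphi_i(sv)<c_is^2$ for all $i$ simultaneously.*

**Proof.** Write $\varphi_i=\sum_j\varphi_{ij}$ with elementary summands. The sequences $\varphi_{ij}(t_ku^k)/t_k^2$ are bounded below by Theorem 2, and hence also above. Pass to a subsequence along which they all converge, and choose numbers $c_{ij}$ greater than the limits, with $\sum_jc_{ij}=c_i$. This reduces the proof to elementary $\varphi_i$.

Choose $\varepsilon>0$ such that $\varphi_i(t_ku^k)/t_k^2<c_i-2\varepsilon$ for all $i$ and large $k$. Then choose $\delta\in(0,1/4]$ such that $c_i-\varepsilon<c_i\tau^2$ whenever $|\tau-1|\le\delta$. In case (b), put $w=0$ and require also that $x/\|x\|\in W$ on $B(u,\delta)$. Define

$$a^k=u+\tfrac12t_kw,\qquad U_{ik}(x)=\varphi_i(t_kx)/t_k^2-c_i+\varepsilon.$$

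By (4) and Theorem 2, for large $k$ these functions satisfy the standing assumptions of Lemma 2 on $B(a^k,\delta)$, with constants independent of $k$. Let $r$ be the resulting radius and $Z_k$ the corresponding sets.

For large $k$ we have $u^k\in B(a^k,r)$ and $U_{ik}(u^k)<-\varepsilon$ for every $i$. The conclusion of Lemma 2 fails, so neither of its two conditions holds.

If $\beta<1$, the set $Z_k$ therefore meets the arc

$$\Gamma_k(s)=(1+s)u+\tfrac12t_k(1+s)^2w,\qquad0\le s\le\delta/2.$$

If it does so at the parameter $s$, then $s_k=(1+s)t_k$ satisfies

$$\varphi_i(s_ku+\tfrac12s_k^2w)\le(c_i-\varepsilon)t_k^2<c_is_k^2\quad\text{for all }i.$$

This proves (a).

In case (b) we have $|Z_k|>\frac12|B(0,r)|$ for large $k$. The points of $B(u,\delta)$ lying in infinitely many $Z_k$ thus form a set of positive measure. For each such $x$, the direction $v=x/\|x\|$ has the required property, with $s=t_k\|x\|$. □

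**3. Optimality conditions.** Let $x^0$ be feasible and put $b^0=-g(x^0)$. A direction $u\in S$ is *critical* if $f'(x^0)u\in-C$ and $g'(x^0)u\in-K[b^0]$. The set of multipliers is

$$\Delta=\{(\xi,\eta)\in C'\times K'[b^0]:(\xi,\eta)\ne0,\ \ f'(x^0)^T\xi+g'(x^0)^T\eta=0\}.$$

For critical $u$ and $(\xi,\eta)\in\Delta$, the numbers $\langle\xi,f'(x^0)u\rangle$ and $\langle\eta,g'(x^0)u\rangle$ are nonpositive and have sum zero. So both vanish.

As in [3], we measure the curvature of $K$ by the second subderivative of its indicator function. For $\eta\in K'[b^0]$ and $\nu\in K[b^0]$ this is

$$\chi(\eta,\nu)=\liminf_{\substack{t\to0^+,\ v\to\nu\\ b^0+tv\in K}}\frac{2\langle\eta,v\rangle}{t}\in[0,+\infty].$$

**Theorem 4** (Sufficient conditions)**.** *Let $f$ and $g$ be $\ell_\beta$-stable at the feasible point $x^0$ with respect to $C$ and $K$. Put $\chi_u(\eta)=0$. If $g$ is Fréchet differentiable at $x^0$, one may instead put $\chi_u(\eta)=\chi(\eta,-g'(x^0)u)$. Suppose that either $\beta<1$ and $\mathbb D$ holds, or $\beta\ge0$ is arbitrary and $\mathbb U$ holds:*

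$\mathbb D$: *For each critical $u$ and each $(y,z)\in(f,g)''_u(x^0)$ there is $(\xi,\eta)\in\Delta$ with*

$$\langle\xi,y\rangle+\langle\eta,z\rangle+\chi_u(\eta)>0.$$

$\mathbb U$: *For each critical $u$ there are $\varepsilon>0$ and finitely many $(\xi^i,\eta^i)\in\Delta$ such that, for almost every $v\in S$ near $u$,*

$$\max_i\big(\langle\xi^i,y\rangle+\langle\eta^i,z\rangle+\chi_u(\eta^i)\big)\ge2\varepsilon\quad\text{for all }(y,z)\in(f,g)''_v(x^0). \tag{9}$$

*Then $x^0$ is an essential i-minimizer of order two for problem* (1).

**Proof.** Suppose that (2) fails for every $A>0$. Then there are points $x^k=x^0+t_ku^k$, with $t_k\to0^+$ and $u^k\to u\in S$, and vectors $c^k\in C$, $b^k\in K$, such that

$$f(x^k)-f(x^0)=-c^k+o(t_k^2),\qquad g(x^k)=-b^k+o(t_k^2).$$

For $\xi\in C'$ this gives

$$t_k\langle\xi,f'(x^0)u^k\rangle+\langle\xi,R_f(t_ku^k)\rangle\le o(t_k^2).$$

By Theorem 2, $\langle\xi,f'(x^0)u\rangle\le0$. In the same way $\langle\eta,g'(x^0)u\rangle\le0$ for all $\eta\in K'[b^0]$. Thus $u$ is critical.

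Under $\mathbb U$, take $\varepsilon$ and the multipliers associated with $u$. Under $\mathbb D$, compactness of $(f,g)''_u(x^0)$ gives $\varepsilon>0$ and finitely many multipliers for which (9) holds with $v=u$. In both cases put

$$\varphi_i=\langle\xi^i,R_f\rangle+\langle\eta^i,R_g\rangle\in\mathcal R_\beta,\qquad\nu^k=(b^k-b^0)/t_k.$$

The linear terms cancel by the definition of $\Delta$, so

$$\varphi_i(t_ku^k)=\langle\xi^i,f(x^k)-f(x^0)\rangle+\langle\eta^i,g(x^k)-g(x^0)\rangle\le-t_k\langle\eta^i,\nu^k\rangle+o(t_k^2).$$

We always have $\langle\eta^i,\nu^k\rangle\ge0$. If $g$ is Fréchet differentiable at $x^0$, then also $\nu^k\to-g'(x^0)u$. For either choice of $\chi_u$ it follows that

$$\limsup_k2\varphi_i(t_ku^k)/t_k^2\le-\chi_u(\eta^i).$$

In particular, each $\chi_u(\eta^i)$ is finite, by Theorem 2.

Apply Theorem 3 with $c_i=(\varepsilon-\chi_u(\eta^i))/2$, using part (a) with $w=0$ under $\mathbb D$ and part (b) under $\mathbb U$. We obtain a direction $v$ satisfying (9) and a sequence $s_k\to0^+$ such that

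$$2\varphi_i(s_kv)/s_k^2+\chi_u(\eta^i)<\varepsilon\quad\text{for all }i\text{ and }k.$$

The sequence $2R_{(f,g)}(s_kv)/s_k^2$ is bounded. Any of its cluster points belongs to $(f,g)''_v(x^0)$ and violates (9). □

For ℓ-stable data, condition $\mathbb D$ with $\chi_u=0$ gives [7, Theorem 5], read as explained in the introduction.

For the converse, given $\nu\in K[b^0]$, consider the convex set

$$\mathcal T(\nu)=\{b:\ d(b^0+t\nu+\tfrac12t^2b,K)=o(t^2)\text{ as }t\to0^+\}.$$

The cone $K$ is *second-order regular* at $b^0$ (see [4]) if, for each $\nu\in K[b^0]$, this set is nonempty and

$$d\big(2(\nu^k-\nu)/t_k,\mathcal T(\nu)\big)\to0\quad\text{whenever }t_k\to0^+,\ \nu^k\to\nu,\ b^0+t_k\nu^k\in K. \tag{10}$$

Polyhedral, Lorentz and positive semidefinite cones have this property at every point, and every closed convex cone has it at $0$.

**Theorem 5** (Necessary conditions)**.** *Let $\beta<1$, let $f$ and $g$ be $\ell_\beta$-stable at $x^0$ with respect to $C$ and $K$, and let $K$ be second-order regular at $b^0$. If $x^0$ is an essential i-minimizer of order two, then $\mathbb D$ holds with $\chi_u(\eta)=\chi(\eta,-g'(x^0)u)$.*

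**Proof.** Fix a critical $u$ and $(y,z)\in(f,g)''_u(x^0)$. Put $\nu=-g'(x^0)u$ and $\mathcal T=\mathcal T(\nu)$. Choose a dense sequence $(\zeta^i)$ in $C'\times K'$ whose first $m+p$ terms form a basis of $\mathbb R^{m+p}$.

Let $w\in\mathbb R^n$. Apply Theorem 3(a) with $u^k=u$ and with a sequence of steps that produces $(y,z)$. It gives $s_k\to0^+$ such that the vectors

$$Y^k=\frac2{s_k^2}R_{(f,g)}(s_ku+\tfrac12s_k^2w)$$

satisfy $\langle\zeta^i,Y^k\rangle<\langle\zeta^i,(y,z)\rangle+1/k$ for $i\le k$. Theorem 2 bounds $\langle\zeta^i,Y^k\rangle$ from below for $i\le m+p$, so $(Y^k)$ is bounded. Along a subsequence, $Y^k\to(y',z')$, and density gives

$$y-y'\in C,\qquad z-z'\in K.$$

For $c\in C$ and $b\in\mathcal T$ we therefore have

$$s_kf'(x^0)u-\tfrac12s_k^2(c+y-y')\in-C,\qquad d\big(b^0+s_k\nu+\tfrac12s_k^2(b+z-z'),K\big)=o(s_k^2).$$

Use these points to estimate the distances in (2) at $x=x^0+s_ku+\frac12s_k^2w$. In the limit,

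$$2A\le\|f'(x^0)w+y+c\|+\|g'(x^0)w+z+b\|.$$

As $w$, $c$ and $b$ vary, the pairs of vectors on the right form a convex set at positive distance from $0$. By separation there are $(\xi,\eta)\ne0$ and $a>0$ with

$$\langle\xi,f'(x^0)w+y+c\rangle+\langle\eta,g'(x^0)w+z+b\rangle\ge a\qquad(w\in\mathbb R^n,\ c\in C,\ b\in\mathcal T).$$

Varying $w$ and $c$ gives $f'(x^0)^T\xi+g'(x^0)^T\eta=0$ and $\xi\in C'$. For $b\in\mathcal T$, $b'\in K$ and $\tau\in\mathbb R$,

$$b^0+t\nu+\tfrac12t^2(b+b'+\tau b^0)=(1+\tfrac12\tau t^2)(b^0+t\nu+\tfrac12t^2b)+\tfrac12t^2b'+O(t^3).$$

Hence $\mathcal T+K+\mathbb Rb^0\subset\mathcal T$. Since $\eta$ is bounded below on $\mathcal T$, we get $\eta\in K'[b^0]$, and so $(\xi,\eta)\in\Delta$.

Finally, $\langle\eta,\nu\rangle=0$ and (10) give $\chi(\eta,\nu)\ge\inf_{b\in\mathcal T}\langle\eta,b\rangle$. Therefore $\langle\xi,y\rangle+\langle\eta,z\rangle+\chi(\eta,\nu)\ge a>0$. □

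For $\ell_\beta$-stable data with $\beta<1$, condition $\mathbb D$ is thus equivalent to (2) in each of the following cases:

- $K$ is second-order regular at $b^0$, $g$ is Fréchet differentiable at $x^0$, and the curvature term is included.
- $K$ is polyhedral or $g(x^0)=0$, and $\chi_u=0$. Here $b^0+t\nu\in K$ for small $t$, so the curvature term vanishes on $\Delta$ and Fréchet differentiability is not needed.

Suppose in addition that $f$ is Lipschitz near $x^0$ and that $d(x,g^{-1}(-K))\le L\,d(g(x),-K)$ there for some $L$. Then a sequence violating (2) can be made feasible by displacements of size $o(\|x-x^0\|^2)$. So in both cases $\mathbb D$ characterizes all i-minimizers of order two.

It remains to show that the restriction on $\beta$ cannot be relaxed.

**Example 2.** Let $n\ge3$. Write $x=(x',\tau)\in\mathbb R^{n-1}\times\mathbb R$ and $r=\|x'\|$. Near $x^0=0$ put

$$\psi(x)=\begin{cases}\min\{\tau^2,\ \tau^6\log(1/r)\},&r>0,\\ \tau^2,&r=0,\end{cases}\qquad f(x)=r^2-\tau^4+\psi(x).$$

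Take $g\equiv-1$ and $C=K=\mathbb R_+$. The function $\psi$ is continuous and $0\le\psi\le\tau^2$. So $f$ is Fréchet differentiable at $0$, with $f'(0)=0$.

At a point where $\psi=\tau^2$, every subjet of $\psi$ is a subjet of $\tau^2$, and $\Lambda_1(H)\le2$. Near any other point, $\psi=\tau^6\log(1/r)$. There put

$$a=\tau^6/r^2,\qquad c=30\tau^4\log(1/r)\le30.$$

The Hessian has the eigenvalue $-a$ in the $n-2$ angular directions. Its block in the variables $(r,\tau)$ has diagonal entries $a,c$, and eigenvalues $\mu_1\ge\mu_2$ with $\mu_1\ge a$. Thus $\lambda_1=\mu_1$ and $\lambda_2+\lambda_n=\mu_2-a$, so that

$$\Lambda_1(\psi'')=c\le30,\qquad\operatorname{tr}\psi''=c-(n-3)a\le30.$$

Hence $\psi$ satisfies (3) with $\beta=1$ and $\kappa=6$, and $f$ is $\ell_1$-stable at $0$.

For $u=(u',u_n)\in S$ we have

$$f''_u(0)=\{2\|u'\|^2\}\ \text{ if }u'\ne0,\qquad f''_u(0)=\{2\}\ \text{ if }u'=0.$$

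So $\mathbb D$ holds with $(\xi,\eta)=(1,0)$. However, for $r=\tau^3$ and small $\tau>0$,

$$f(x)\le\tau^6-\tau^4+3\tau^6\log(1/\tau)<0.$$

The origin is not even a local minimizer. Thus, in every dimension $n\ge3$, condition $\mathbb D$ ceases to be sufficient at $\beta=1$.

The example also decides the case of scalar remainders that satisfy Definition 1(i) and become superharmonic after subtracting a multiple of $\|\cdot\|^2$. For such data $\mathbb D$ is sufficient when $n=2$ and insufficient when $n\ge3$, while $\mathbb U$ is sufficient for every $n\ge2$.

## REFERENCES

[1] D. Bednařík, K. Pastor. On second-order conditions in unconstrained optimization. *Math. Program.*, **113** (2008), 283–298.

[2] D. Bednařík, K. Pastor. On second-order optimality conditions in constrained multiobjective optimization. *Nonlinear Anal.*, **74** (2011), 1372–1382.

[3] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou. Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. *SIAM J. Optim.*, **33** (2023), 2625–2653.

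[4] J. F. Bonnans, R. Cominetti, A. Shapiro. Second order optimality conditions based on parabolic second order tangent sets. *SIAM J. Optim.*, **9** (1999), 466–492.

[5] L. Caffarelli, Y. Y. Li, L. Nirenberg. Some remarks on singular solutions of nonlinear elliptic equations III: viscosity solutions including parabolic operators. *Comm. Pure Appl. Math.*, **66** (2013), 109–143.

[6] H. Gfrerer. Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. *SIAM J. Control Optim.*, **45** (2006), 972–997.

[7] I. Ginchev. ℓ-stable functions and constrained optimization. In: *Mathematics and Education in Mathematics*, Proc. 39th Spring Conference of the Union of Bulgarian Mathematicians, Albena, 2010.

[8] I. Ginchev. On scalar and vector ℓ-stable functions. *Nonlinear Anal.*, **74** (2011), 182–194.

[9] I. Ginchev, A. Guerraggio, M. Rocca. Second-order conditions in $C^{1,1}$ constrained vector optimization. *Math. Program.*, **104** (2005), 389–405.

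[10] I. Ginchev, A. Guerraggio, M. Rocca. From scalar to vector optimization. *Appl. Math.*, **51** (2006), 5–36.

[11] I. Ginchev, V. I. Ivanov. Second-order optimality conditions for problems with $C^1$ data. *J. Math. Anal. Appl.*, **340** (2008), 646–657.

[12] C. Gutiérrez, B. Jiménez, V. Novo. On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming. *Math. Program.*, **123** (2010), 199–223.

[13] F. R. Harvey, H. B. Lawson. Removable singularities for nonlinear subequations. *Indiana Univ. Math. J.*, **63** (2014), 1525–1552.

[14] C. Imbert, L. Silvestre. $C^{1,\alpha}$ regularity of solutions of some degenerate fully non-linear elliptic equations. *Adv. Math.*, **233** (2013), 196–206.

[15] C. Imbert, L. Silvestre. Estimates on elliptic equations that hold only where the gradient is large. *J. Eur. Math. Soc.*, **18** (2016), 1321–1338.

[16] V. I. Ivanov. Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions. arXiv:1411.4382.

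[17] P. Q. Khanh, N. D. Tuan. Second-order optimality conditions with the envelope-like effect in nonsmooth multiobjective mathematical programming II: optimality conditions. *J. Math. Anal. Appl.*, **403** (2013), 703–714.

[18] E. M. Landis. *Second Order Equations of Elliptic and Parabolic Type.* Amer. Math. Soc., Providence, 1998.

[19] N. V. Tuyen, J.-C. Yao, C.-F. Wen, Y.-B. Xiao. On second-order sufficient optimality conditions for $C^1$ vector optimization problems. arXiv:1808.02202.
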